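# Hidden Convexity of Gaussian Maximum Likelihood Separation in Independent Component and Vector Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Maximum Likelihood (ML) separation in Independent Vector Analysis (IVA) is a nonconvex problem. Its likelihood equations, the extended "Sequentially Drilled" Joint Congruence (SeDJoCo) equations, have many roots. We show that the root which maximizes the likelihood can nevertheless be computed exactly, and certified, by a single convex program. In the semi-blind scenario this holds for arbitrary source covariances, stationary or not, and the margin by which the program is tight is bounded below in terms of the Fisher information. For $K$ sources in each of $M$ datasets, $O(KM)$ samples suffice at fixed conditioning and margin, which is optimal in $K$. In the fully blind scenario we construct convex programs of polynomial size which, for all large sample sizes, return the exact joint ML estimate of the demixing matrices and the source models. They cover every identifiable piecewise autoregressive model for one dataset, including Pham's joint diagonalization criterion, and almost every vector autoregressive model for several datasets, including IVA-G. Finally, with wrongly guessed covariances, we show that the global quasi-ML estimate is generically consistent for one dataset, but can be inconsistent for two.

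## I. Introduction

Independent Component Analysis (ICA) recovers independent sources from their linear mixtures. IVA does so for several datasets at once, exploiting the dependence between corresponding sources. When separation rests on second-order statistics, the reference method is Gaussian ML. It has been developed for temporally correlated sources [1], [2], for nonstationary sources [3], [4], and for multiple datasets [5], [6].

If the source covariances are given, the likelihood equations are the extended SeDJoCo equations [6]. Weiss, Cheema, Haardt and Yeredor [7] analyzed the Quasi-ML (QML) version, in which the covariances are guessed, and derived its asymptotic interference-to-source ratios. Their analysis concerns the root near the true demixing matrices, and their simulations start the solver at those matrices in order to avoid false maxima.

Finding the right root is a separate problem. The equations typically have at least $K!$ essentially different solutions [6]. The algorithms in [6], [8]–[10] are local, and the identification-correction scheme of [11] treats one dataset. In the fully blind scenario the source models must be optimized as well.

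We show that these problems have exact convex formulations. The contributions are the following.

- **A certificate of global optimality.** A root is the ML estimate if its $K$ transformed target-matrices dominate the identity (Lemma 1).
- **Tightness whenever separation is possible.** After an explicit rescaling, the certificate holds for the expected target-matrices of every correctly specified model. It holds strictly when the Fisher information is nonsingular (Theorem 1).
- **Exactness at linear sample size.** One convex program returns the exact finite-sample ML estimate from $O(KM)$ samples, with no initialization (Theorem 2).
- **Global behavior under wrong guesses.** A separating root always exists asymptotically, which was left open in [7]. The global maximizer generically separates for $M=1$, but need not for $M=2$ (Proposition 1).
- **Fully blind separation.** Joint maximization over the demixing matrices and the source models also reduces to one convex program of polynomial size (Theorem 3).

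The closest earlier result known to us is due to Gilman, Burer and Balzano [12]. They relax the maximization of a sum of given quadratic forms under an orthogonality constraint, and prove tightness in an unquantified neighborhood of commuting instances. Semidefinite certificates also exist for sum-of-correlations criteria [13], [14], and local stability of tight relaxations is studied in [15]. These results do not cover the separation likelihood, which has no orthogonality constraint and, in the blind case, unknown quadratic forms. Bounding a determinant through an enclosing ellipsoid is a known device in approximation algorithms [16], [17], and our blind programs use the moment method [18]. Linear sample complexity for multi-environment ICA is studied in [19]; our concern is the exact maximizer of the likelihood.

Section II formulates the problem and gives the certificate. Sections III and IV treat the semi-blind and fully blind scenarios, and Section V concludes. The three theorems are proved in the appendices.

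### A. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. For matrices $Y^{(1)},\dots,Y^{(M)}$ we put $\bar Y=\operatorname{Bdiag}(Y^{(1)},\dots,Y^{(M)})$. Outside Appendix C, $c$ denotes a positive absolute constant which may change between occurrences.

Every $P\succ0$ has unique factorizations
$$P=L^{\mathsf T}L=U^{\mathsf T}U,\tag{1}$$
where $L$ is lower triangular, $U$ is upper triangular, and both have positive diagonals. The matrix $O=UL^{-1}$ is orthogonal, and we call it the *rotation* of $P$. It is the correlation matrix between the backward and forward innovations of a vector with covariance $P^{-1}$.

## II. Problem Formulation and a Certificate

### A. The Gaussian Quasi-Likelihood

We observe $X^{(m)}=A^{(m)}S^{(m)}\in\mathbb R^{K\times T}$ for $m=1,\dots,M$, with invertible $A^{(m)}$. The $k$-th Source Component Vector (SCV) $s_k\in\mathbb R^{MT}$ stacks the $k$-th rows of $S^{(1)},\dots,S^{(M)}$. The SCVs are independent and zero-mean, with covariances $C_k\succ0$. Let $P_k\succ0$ be the presumed inverse of $C_k$. Both matrices have $T\times T$ blocks indexed by $(m,n)$.

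Define the augmented target-matrices $\Omega_k=\frac1T\bar XP_k\bar X^{\mathsf T}$. Let $b_k\in\mathbb R^{KM}$ stack the $k$-th rows $b_k^{(m)}$ of the demixing matrices $B^{(m)}$. The QML estimate is the global minimizer of
$$f(B)=\sum_k b_k^{\mathsf T}\Omega_kb_k-2\sum_m\log|\det B^{(m)}|.\tag{2}$$
With $u_k=\mathbf 1\otimes e_k$, its stationarity conditions are the extended SeDJoCo equations
$$\bar B\Omega_k\bar B^{\mathsf T}u_k=u_k,\qquad k=1,\dots,K.\tag{3}$$

The *clusters* of $k$ are the connected components of the graph on $\{1,\dots,M\}$ that joins $m$ and $n$ when $P_k^{(m,n)}\ne0$. Typically there is only one. The matrix $\Omega_k$ is block diagonal over the clusters. Hence (3) implies that $\bar B\Omega_k\bar B^{\mathsf T}-I$ annihilates
$$\mathcal K_k=\operatorname{span}\{\mathbf 1_J\otimes e_k:\ J\text{ a cluster of }k\}.$$

### B. A Convex Bound

Consider the following max-det problem [20] in symmetric $K\times K$ matrices $Z^{(m)}$:
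$$\text{maximize }\sum_m\log\det Z^{(m)}\quad\text{subject to}\quad 0\prec\bar Z\preceq\Omega_k,\quad k=1,\dots,K.\tag{4}$$

**Lemma 1 (Certificate).** *Suppose that $B$ solves (3) and that $\bar B\Omega_k\bar B^{\mathsf T}\succeq I$ for all $k$. Then $B$ is a global minimizer of $f$, and $Z^{(m)}=(B^{(m)\mathsf T}B^{(m)})^{-1}$ is the unique solution of (4).*

*Suppose in addition that $\ker(\bar B\Omega_k\bar B^{\mathsf T}-I)=\mathcal K_k$ for all $k$. Then the minimizer is unique up to one sign per cluster, and can be read from $Z$. On each cluster, $b_k$ is the null vector of the corresponding block of $\Omega_k-\bar Z$, scaled so that $b_k^{(m)\mathsf T}Z^{(m)}b_k^{(m)}=1$.*

*Proof.* Take any feasible $Z$ and any invertible $B'$, and put $Y^{(m)}=B'^{(m)}Z^{(m)}B'^{(m)\mathsf T}$. Then
$$f(B')\ge\sum_m\left[\operatorname{Tr}Y^{(m)}-\log\det Y^{(m)}+\log\det Z^{(m)}\right]\ge KM+\sum_m\log\det Z^{(m)}.$$
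Equality holds exactly when $(\Omega_k-\bar Z)b'_k=0$ for all $k$ and $Y^{(m)}=I$ for all $m$. The stated $Z$ is feasible, and by (3) it gives equality with $B'=B$. It is unique by strict concavity. Under the additional hypothesis, $\ker(\Omega_k-\bar Z)=\bar B^{\mathsf T}\mathcal K_k$ is spanned by the restrictions of $b_k$ to the clusters. The equality conditions then give the remaining claims. ∎

We call (4) *exact* if some $B$ satisfies all the hypotheses of Lemma 1. Exactness does not depend on the mixing matrices, so we analyze it with $A^{(m)}=I$.

## III. The Semi-Blind Scenario

### A. The Margin and the Fisher Information

Let $\Phi_k=\mathbb E\,\Omega_k$. When its indices are grouped by source, $\Phi_k$ is block diagonal with $M\times M$ blocks $\Phi_{k1},\dots,\Phi_{kK}$, where
$$(\Phi_{k\ell})_{mn}=\tfrac1T\operatorname{Tr}\big(P_k^{(m,n)}C_\ell^{(n,m)}\big).$$
We say that the model has *margin* $\delta\in(0,1]$ if, for all $k$:

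1. $\Phi_{kk}\mathbf 1=\mathbf 1$;
2. $g^{\mathsf T}\Phi_{kk}g\ge(1+\delta)\|g\|^2$ whenever $g$ sums to zero on each cluster of $k$;
3. $\Phi_{k\ell}\succeq(1+\delta)I$ for all $\ell\neq k$.

Thus $\Phi_k-I$ annihilates $\mathcal K_k$ and is at least $\delta$ on $\mathcal K_k^\perp$.

Rescaling the sources does not change the separation problem, but it does change (4) and the margin. The right scale comes from (1). Let $L_k,U_k$ be the factors of $P_k$, with rows indexed by $i=(m,t)$. We call $P_k$ *balanced* if
$$\prod_{i\text{ in dataset }m}(L_k)_{ii}(U_k)_{ii}=1,\qquad m=1,\dots,M.\tag{5}$$
Multiplying the presumed amplitude of the $k$-th source of dataset $m$ by $a>0$ divides the $m$-th product by $a^{2T}$ and leaves the others unchanged. Balancing is therefore an explicit preprocessing step.

For Gaussian sources and $P_k=C_k^{-1}$, the Fisher information per sample for the pair $k\ne\ell$ is [21]
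$$F_{k\ell}=\begin{bmatrix}\Phi_{k\ell}&I\\ I&\Phi_{\ell k}\end{bmatrix}.$$
Put $\gamma=\min_{k\ne\ell}\lambda_{\min}(F_{k\ell})$. Then $\gamma>0$ is the identifiability condition of [21], and the condition for a finite induced Cramér–Rao bound.

To measure the dependence within clusters, let $\eta$ be the smallest nonzero eigenvalue of any of the $K$ quadratic forms
$$g\mapsto\frac1T\sum_{m,n}(g_m-g_n)^2\,\|C_k^{(m,n)}\|_F^2.\tag{6}$$
If all these forms vanish, as they do for $M=1$, put $\eta=\infty$.

**Theorem 1 (Fisher information gives a margin).** *Let the matrices $P_k=C_k^{-1}$ be balanced, with $\kappa^{-1}I\preceq C_k\preceq\kappa I$. Then $\Phi_k\succeq I$ for every $k$. If $\gamma>0$, the model has margin*
$$\delta=c\,\kappa^{-6}\min\{1,\gamma,\eta\}.$$

*Proof.* See Appendix A. ∎

No structure is assumed on the covariances. For $T=1$, the inequality $\Phi_{kk}\succeq I$ is Fiedler's inequality $C^{-1}\circ C\succeq I$ for the Hadamard product [22]. Theorem 1 extends it to any two balanced matrices.

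### B. Exactness at Finite Sample Size

The next theorem does not require $P_k=C_k^{-1}$.

**Theorem 2 (Exactness).** *Suppose that $\|C_k\|,\|P_k\|\le\kappa$ with $\kappa\ge1$, and that the model has margin $\delta$.*

*(a) For any source distribution, (4) is exact whenever*
$$\epsilon:=\max_k\|\Omega_k-\Phi_k\|\le\frac{\delta^2}{32\kappa^2\sqrt{KM}}.$$
*In that case a global minimizer satisfies $\|\bar B-I\|_F\le2\sqrt{KM}\,\epsilon/\delta$.*

*(b) For Gaussian sources and $s>0$, (4) is exact with probability at least $1-e^{-s}$ whenever*
$$T\ge c\,\kappa^8\delta^{-4}(KM+s).\tag{7}$$

*Proof.* See Appendix B. ∎

Together, Theorems 1 and 2 show that (4) returns the exact ML estimate from $O(KM)$ samples when $\kappa$, $1/\gamma$ and $1/\eta$ are bounded. For $T<K$ the cost (2) is unbounded below, so the dependence on $K$ is optimal. We have not optimized the powers of $\kappa$ and $\delta$.

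### C. Inaccurate Covariance Matrices

Now fix $K$ and $M$. Suppose that, as $T\to\infty$, each $\Omega_k$ converges in probability to a positive definite limit with the block structure above. Lemma 1 of [7] gives conditions for such convergence. We keep the symbol $\Phi_k$ for the limit. The proof of Theorem 2(a) applies unchanged to these limits.

**Proposition 1 (Roots and maximizers under wrong guesses).**

*(a) For every $M$, the limiting equations (3) have a solution consisting of positive diagonal matrices.*

*(b) Let $M=1$, and suppose that $\prod_k\Phi_{k\pi(k)}$ has a unique minimizing permutation $\pi$. Then the model has a positive margin after relabeling and rescaling. In particular, the global QML estimate is consistent.*

*(c) For $K=M=2$, there are an identifiable Gaussian model and a guess for which the global QML estimate is inconsistent.*

*Proof.* (a) This is an instance of symmetric matrix scaling [23]. The function $g^{\mathsf T}\Phi_{kk}g-2\sum_m\log g_m$ attains a minimum on the open positive orthant. There, $g_m(\Phi_{kk}g)_m=1$ for all $m$. For diagonal matrices with $B^{(m)}_{kk}=g_m$, these are the only nontrivial equations in (3).

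(b) Relabel so that $\pi$ is the identity. On the complete directed graph with weights $\log(\Phi_{k\ell}/\Phi_{\ell\ell})$, every cycle has positive weight. This remains true after a small constant is subtracted from every edge. Shortest-path distances then give numbers $y_k$ with
$$\log(\Phi_{k\ell}/\Phi_{\ell\ell})+y_k-y_\ell>0,\qquad k\ne\ell.$$
Multiply $P_k$ by $e^{y_k}$ and $C_\ell$ by $e^{-y_\ell}/\Phi_{\ell\ell}$. This only rescales the rows and columns of $BA$, and it gives a positive margin. Theorem 2(a) completes the proof.

(c) Take temporally independent samples in two equal epochs $\nu=1,2$. Let $v_{k\nu}=2$ if $k=\nu$, and $v_{k\nu}=1/2$ otherwise. In epoch $\nu$, let the true covariance and the presumed inverse covariance of SCV $k$ be, respectively,
$$v_{k\nu}\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad\begin{bmatrix}1/v_{k\nu}&\theta\\\theta&v_{k\nu}\end{bmatrix}.$$
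Each dataset is identifiable from its variance profiles. For $\theta=0$ the datasets decouple. By Lemma 1, the limiting minimizers then have $B^{(1)}$ diagonal and $B^{(2)}$ antidiagonal, with nonzero entries $\pm1$.

For small $\theta\neq0$, coercivity keeps all minimizers near these, so a separating minimizer would have the same zero pattern. Stationarity in $B^{(2)}_{11}$ would then give $(\Phi_{11})_{21}B^{(1)}_{11}=0$, whereas $(\Phi_{11})_{21}=5\theta/8$. Hence the compact set of limiting minimizers contains no separating solution. The sample minimizers approach this set in probability. ∎

The consistency asserted in [7] is therefore a property of a suitable root. For several datasets it does not extend to the maximizer under an arbitrary guess. This motivates estimating the source models too.

## IV. The Fully Blind Scenario

### A. Two Source Models

Fix an order $p\ge0$. Let $z_i[t]$ stack the samples $x_i^{(m)}[t-\tau]$ of the $i$-th sensors, for all $m$ and $0\le\tau\le p$, grouped by lag.

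**Model I (one dataset, piecewise autoregressive sources).** There are $N\ge1$ epochs of equal length. Let $R^{[\nu]}_{ij}$ be the average of $z_i[t]z_j[t]^{\mathsf T}$ over epoch $\nu$, and put
$$R_{ij}=\tfrac1N\operatorname{Bdiag}(R_{ij}^{[1]},\dots,R_{ij}^{[N]}).$$
A source is described by a row $W=[W^{[1]}\cdots W^{[N]}]$ of whitening filters with positive leading taps. Let $d(W)$ be the geometric mean of these taps. The *signature* of $W$ is $\sigma(W)=W/d(W)$.

**Model II ($M\ge2$, vector autoregressive SCVs).** Let $R_{ij}$ be the average of $z_i[t]z_j[t]^{\mathsf T}$ over the record. An SCV is described by a whitening filter $W=[W[0]\cdots W[p]]$ with $M\times M$ taps, where $W[0]=L$ is lower triangular with positive diagonal. Put $d(W)=\det L$, and let $O(W)$ be the rotation of $L^{\mathsf T}L$. The signature $\sigma(W)$ is the diagonal of $O(W)$.

In both models, let $V_{ki}$ be $W_k$ with each column that belongs to dataset $m$ multiplied by $B^{(m)}_{ki}$. Up to constants, the negative Gaussian log-likelihood, conditional on the initial samples, is
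$$f(B,W)=\sum_k\Big[\sum_{i,j}\operatorname{Tr}(V_{ki}R_{ij}V_{kj}^{\mathsf T})-2\log d(W_k)\Big]-2\sum_m\log|\det B^{(m)}|.\tag{8}$$
Model I with $N=1$ is the autoregressive model of [2]. With $p=0$, eliminating $W$ gives Pham's joint diagonalization criterion [3], [4]. Model II with $p=0$ is IVA-G [5].

### B. The Convex Programs

Introduce matrices of indeterminates $V_1,\dots,V_K$, each with the shape and zero pattern of $W$. Put $q=\sum_{i,j}\operatorname{Tr}(V_iR_{ij}V_j^{\mathsf T})$. The optimization variable is a linear functional $\Lambda$ on a finite-dimensional space of polynomials. It acts entrywise on matrices.

*Model I.* Add scalar indeterminates $\xi_i$, and put
$$\tilde V_i=[\xi_i\ \ V_i],\qquad H^{(1)}_{ij}=\xi_i\xi_j,\qquad (H^{(1)}_a)_{ij}=\xi_i\,(V_j)_a.$$
A functional $\Lambda$ on quadratic forms is *admissible* if it satisfies three conditions.

1. $\Lambda(h^2)\ge0$ for every linear form $h$.
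2. $\Lambda(\tilde V_i^{\mathsf T}\tilde V_j)$ is symmetric for all $i,j$.
3. The following geometric-mean constraint holds, in the standard tree representation [24]. Take the complete binary tree whose number of leaves is the power of two in $(N,2N]$. Label $N$ leaves by the matrices $\Lambda(H_a^{(1)})$, where $a$ runs over the leading taps. Label the other leaves and the root by $\Lambda(H^{(1)})$. The remaining nodes must admit symmetric labels such that, for every node $Y$ with children $Y_1,Y_2$,
$$\begin{bmatrix}Y_1&Y\\Y&Y_2\end{bmatrix}\succeq0.$$

*Model II.* Add an $M\times M$ matrix of indeterminates $\Theta$, and put
$$H^{(m)}_{ij}=(V_i[0])_{mm}\,(\Theta V_j[0])_{mm},\qquad H_a^{(m)}=\Theta_{aa}H^{(m)}.$$
Here $\Lambda$ acts on polynomials that are quadratic forms in $V$ and have degree at most four in $\Theta$. Admissibility requires $\Lambda(h^2)\ge0$ for every $h$ that is linear in $V$ and of degree at most two in $\Theta$. It also requires $\Lambda$ to vanish on all multiples, within its domain, of the relations
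$$\Theta^{\mathsf T}\Theta=I,\qquad(\Theta V_i[0])_{mn}=0\quad(m>n),\tag{9}$$
$$(V_i[\tau])_{mn}(V_j[\tau'])_{m'n}=(V_j[\tau])_{mn}(V_i[\tau'])_{m'n}.\tag{10}$$
By (10), each $\Lambda(H^{(m)})$ is symmetric.

In both models the program is
$$\text{minimize }\ \Lambda(q)-\sum_m\log\det\Lambda(H^{(m)})\quad\text{over admissible }\Lambda\text{ with }\Lambda(H^{(m)})\succ0.\tag{11}$$
This is a max-det problem of polynomial size. Its largest matrix inequality has order $K(1+N(p+1))$ in Model I, and order at most $KM^2(p+1)\binom{M^2+2}{2}$ in Model II.

To see that (11) is a relaxation of (8), take any $(B,W)$. Let $\Lambda$ be the sum over $k$ of the evaluations at $V_i=V_{ki}$, with $\xi_i=d(W_k)B_{ki}$ in Model I and $\Theta=O(W_k)$ in Model II. This functional is admissible; the tree is labeled by taking scalar geometric means separately for each $k$. Moreover,
$$\Lambda(H^{(m)})=B^{(m)\mathsf T}D^{(m)}B^{(m)},\qquad\Lambda(H_a^{(m)})=B^{(m)\mathsf T}D^{(m)}\operatorname{diag}_k\big(\sigma_a(W_k)\big)B^{(m)}.\tag{12}$$
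Here $D^{(m)}$ is diagonal, with $k$-th entry $d(W_k)^2$ in Model I and $(L_k)_{mm}(U_k)_{mm}$ in Model II. In both cases $\prod_mD^{(m)}_{kk}=d(W_k)^2$, so the objective of (11) equals $f(B,W)$.

### C. Exactness

Let $R^S$ be the block matrix $(R_{ij})$ computed from the sources instead of the mixtures. Let $R^0=\operatorname{Bdiag}(R^0_{11},\dots,R^0_{KK})\succ0$ be a matrix of the same form, and let $W_k^0$ minimize $\operatorname{Tr}(WR^0_{kk}W^{\mathsf T})-2\log d(W)$. We call $R^0$ *regular* if the signatures $\sigma(W^0_k)$ are distinct and, in Model II, no $O(W_k^0)$ has a zero entry.

**Theorem 3 (Exactness in the blind scenario).** *Every regular $R^0$ has a neighborhood such that, whenever $R^S$ lies in it, the following hold for all mixing matrices.*

1. *The minima of (8) and (11) are attained and equal.*
2. *The minimizer $\hat B$ of (8) is unique up to scaling of its rows and a common reordering.*
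3. *For every solution $\Lambda$ of (11), the rows of $\hat B^{(m)}$ are the common left eigenvectors of the matrices $\Lambda(H^{(m)})^{-1}\Lambda(H^{(m)}_a)$. The $K$ vectors of joint eigenvalues are distinct and do not depend on $m$, so they align the datasets.*

*Moreover, with suitable scaling and order, $\hat B^{(m)}A^{(m)}\to I$ as $R^S\to R^0$.*

*Proof.* See Appendix C. ∎

In particular, if $R^S$ converges almost surely to a regular $R^0$, then almost surely (11) returns the exact global estimate for all large $T$. The sources need not be Gaussian or autoregressive.

In Model I, regularity is necessary. If two signatures coincide, the two filters are equal after scaling, and (8) is invariant under rotations of the corresponding rows.

In Model II, regularity holds for almost all innovation covariances. Indeed, $O$ is a real-analytic function on the connected cone of positive definite matrices. A single correlation $a$ between coordinates $m$ and $n$ makes it a rotation of that plane with cosine $\sqrt{1-a^2}$. Hence no entry vanishes identically, and the diagonal is not constant.

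## V. Conclusion

The Gaussian ML estimate, whose accuracy is described by analyses such as [7], can be computed and certified by convex optimization. With known covariances, one program in $MK(K+1)/2$ variables suffices, at a sample size linear in the number of sensors. With unknown covariances, programs of polynomial size suffice for the standard parametric models.

Three limitations remain in the blind scenario. Theorem 3 gives no explicit sample size. For several datasets it excludes a null set of models, some of which are identifiable. Finally, the program for Model II is large, and we make no claim about its practical running time.

## Appendix A: Proof of Theorem 1

Write $\|Y\|_T=\|Y\|_F/\sqrt T$. Fix $k,\ell$ and a unit vector $g\in\mathbb R^M$. Let $D=\operatorname{diag}(g)\otimes I_T$, with diagonal entries $g_i$. All triangular factors and their inverses have norm at most $\sqrt\kappa$.

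*Step 1: a sum of nonnegative terms.* Put
$$Y=L_kDL_\ell^{-1},\qquad Y'=U_kDU_\ell^{-1}=O_kYO_\ell^{\mathsf T},\qquad\rho_i=\frac{(L_k)_{ii}(U_k)_{ii}}{(L_\ell)_{ii}(U_\ell)_{ii}}.$$
Then $g^{\mathsf T}\Phi_{k\ell}g=\frac1T\operatorname{Tr}(P_kDC_\ell D)=\|Y\|_T^2=\|Y'\|_T^2$. Since $Y$ is lower triangular and $Y'$ is upper triangular, $\operatorname{Tr}(Y^{\mathsf T}Y')=\sum_ig_i^2\rho_i$. Balancing gives $\sum_ig_i^2\log\rho_i=0$. Therefore
$$\epsilon^2:=g^{\mathsf T}(\Phi_{k\ell}-I)g=\tfrac12\|Y-Y'\|_T^2+\frac1T\sum_ig_i^2(\rho_i-1-\log\rho_i)\ge0.\tag{13}$$
This proves $\Phi_k\succeq I$.

For $\rho\ge\kappa^{-2}$ we have
$$(\sqrt\rho-1)^2\le\rho-1-\log\rho\le(\rho-1)^2/\rho\le4\kappa^2(\sqrt\rho-1)^2.\tag{14}$$
The number $g_i\sqrt{\rho_i}$ lies between $Y_{ii}$ and $Y'_{ii}$. By triangularity, both $Y$ and $Y'$ are therefore within $\|Y-Y'\|_T$ of $\operatorname{diag}(g_i\sqrt{\rho_i})$. With (13) and (14), this gives
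$$\|Y-D\|_T\le3\epsilon,\qquad\|Y'-D\|_T\le3\epsilon.\tag{15}$$

*Step 2: the case $k=\ell$.* The identity $P_kC_k=I$ gives $\Phi_{kk}\mathbf 1=\mathbf 1$. By (15), $\|DL_k^{-1}-L_k^{-1}D\|_T\le3\sqrt\kappa\,\epsilon$. Since $C_k=L_k^{-1}L_k^{-\mathsf T}$, we get
$$\|DC_k-C_kD\|_T\le6\kappa\epsilon.$$
The square of the left side is the form (6), whose kernel consists of the vectors that are constant on clusters. For $g$ orthogonal to this kernel, $\epsilon^2\ge\eta/(36\kappa^2)$.

*Step 3: the case $k\neq\ell$.* We show that if $\epsilon$ is small, the same $g$ is also nearly null for $\Phi_{\ell k}-I$. By (15), $\|O_kD-DO_\ell\|_T\le6\epsilon$. Multiplying by $O_k^{\mathsf T}$ on the left and $O_\ell^{\mathsf T}$ on the right, and transposing, gives $\|DO_k-O_\ell D\|_T\le6\epsilon$.

Both bounds remain true when $D$, $O_k$ and $O_\ell$ are replaced by their entrywise absolute values. Subtracting the resulting expressions shows that the matrix with entries
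$$\big(|(O_k)_{ij}|+|(O_\ell)_{ij}|\big)\big(|g_j|-|g_i|\big)$$
has $\|\cdot\|_T$-norm at most $12\epsilon$. Hence $\big\||D|O-O|D|\big\|_T\le12\epsilon$ for both $O=O_k$ and $O=O_\ell$.

For either index,
$$U^{-1}(|D|O-O|D|)L=\big(U^{-1}|D|U-|D|\big)-\big(L^{-1}|D|L-|D|\big).$$
The two terms on the right are strictly upper and strictly lower triangular, so each has norm at most $12\kappa\epsilon$. Thus $|D|$ commutes with each of $L_k,L_\ell,U_k,U_\ell$ up to an error of $12\kappa^{3/2}\epsilon$.

Write $D=\Sigma|D|$ with a diagonal sign matrix $\Sigma$. Then
$$L_\ell D\approx|D|L_\ell\Sigma=\Sigma DL_\ell\Sigma\approx\Sigma L_kD\Sigma=\Sigma L_k|D|\approx DL_k.$$
The middle approximation is (15), and the three errors total at most $27\kappa^{3/2}\epsilon$. The same chain holds for $U$. Therefore $L_\ell DL_k^{-1}$ and $U_\ell DU_k^{-1}$ are both within $27\kappa^2\epsilon$ of $D$.

Now apply (13) with $k$ and $\ell$ exchanged, and use the upper bound in (14). This gives $g^{\mathsf T}(\Phi_{\ell k}-I)g\le c\kappa^6\epsilon^2$. Evaluating $F_{k\ell}$ on the vector $(g,-g)$, we obtain
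$$2\gamma\le g^{\mathsf T}(\Phi_{k\ell}-I)g+g^{\mathsf T}(\Phi_{\ell k}-I)g\le c\kappa^6\epsilon^2.$$
This is the third margin condition. ∎

## Appendix B: Proof of Theorem 2

Put $r=\delta/(16\kappa^2)$ and $\Delta_k=\Omega_k-\Phi_k$. Note that $\|\Phi_k\|\le\kappa^2$. Write $B^{(m)}=I+E^{(m)}$ and $E=[E^{(1)}\cdots E^{(M)}]\in\mathbb R^{K\times KM}$, with rows $\varepsilon_k^{\mathsf T}$. The entries $E^{(m)}_{kk}$ form the *diagonal part* of $E$, and the others its *off-diagonal part*.

### 1) Reduction to a fixed point

Assume $\|\Delta_k\|\le r$ for all $k$. Suppose that $B$ solves (3) and $\|E\|\le r$. Then
$$\|\bar B\Omega_k\bar B^{\mathsf T}-\Phi_k\|\le(1+r)^2r+(2r+r^2)\kappa^2<\delta.$$
The matrix $\bar B\Omega_k\bar B^{\mathsf T}-I$ annihilates $\mathcal K_k$, and by the margin it is positive definite on $\mathcal K_k^\perp$. Hence (4) is exact. It therefore suffices to find such a root.

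Let $\psi(Y)=Y^2(I+Y)^{-1}$, so that $(I+Y)^{-1}=I-Y+\psi(Y)$. Since $\Phi_ku_k=u_k$, equation (3) is equivalent to $\mathcal HE+\mathcal N(E)=0$, where
$$\mathcal HE=\big(\varepsilon_k^{\mathsf T}\Phi_k\big)_k+\big[E^{(m)\mathsf T}\big]_m,\qquad\mathcal N(E)=\big((u_k+\varepsilon_k)^{\mathsf T}\Delta_k\big)_k-\big[\psi(E^{(m)})^{\mathsf T}\big]_m.$$
Here $(\cdot)_k$ stacks rows and $[\cdot]_m$ concatenates blocks. The operator $\mathcal H$ is self-adjoint, and the margin gives
$$\langle E,\mathcal HE\rangle=\sum_k\varepsilon_k^{\mathsf T}(\Phi_k-I)\varepsilon_k+\tfrac12\sum_m\|E^{(m)}+E^{(m)\mathsf T}\|_F^2\ge\delta\|E\|_F^2.$$
It preserves the diagonal and off-diagonal parts. On the vector $(E_{kk}^{(m)})_m$ it acts as $\Phi_{kk}+I\succeq2I$.

On $\{\|Y\|\le r\}$, the power series of $\psi$ shows that its Lipschitz constant in Frobenius norm is at most $(1-r)^{-2}-1\le3r$. Thus $\mathcal N$ is $4r$-Lipschitz on $\{\|E\|\le r\}$, and $-\mathcal H^{-1}\mathcal N$ is $\frac12$-Lipschitz there. Define
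$$E_0=0,\qquad E_{j+1}=-\mathcal H^{-1}\mathcal N(E_j).$$

Under the hypothesis of (a), $\|E_1\|_F\le\sqrt{KM}\epsilon/\delta\le r/2$. The iterates converge to a root with $\|E\|_F\le2\|E_1\|_F\le r$. This proves (a).

For (b), $\|E_1\|_F$ need not be small. We instead control the spectral norms of the iterates by a symmetry argument.

### 2) A concentration lemma

We use three standard facts. First, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem). Second, a $\lambda$-Lipschitz function of a standard Gaussian vector $\zeta$ exceeds its mean by $\lambda t$ with probability at most $e^{-t^2/2}$. Third,
$$|\zeta^{\mathsf T}\Gamma\zeta-\operatorname{Tr}\Gamma|\le c\big(\|\Gamma\|_F\sqrt t+\|\Gamma\|t\big)$$
with probability at least $1-2e^{-t}$. See [25] for concentration inequalities and for the net arguments used below.

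Write $s_k=C_k^{1/2}\zeta_k$ and $\zeta=(\zeta_k)_k$, and put $n=2KM+s$. A $K\times K$ diagonal sign matrix $\Sigma$ acts by $\zeta_k\mapsto\Sigma_{kk}\zeta_k$. We call a set *symmetric* if it is invariant under all these actions.

**Lemma 2.** *Let $\Psi$ be a matrix-valued function with $K$ rows that is $\lambda$-Lipschitz in Frobenius norm on a measurable symmetric set $\mathcal E$. Each of the following bounds holds on $\mathcal E$, except on a subset of probability at most $e^{-n}$.*

*(i) If $\Psi$ is $K\times KM$, has zero diagonal part, and satisfies $\Psi(\Sigma\zeta)=\Sigma\Psi(\zeta)(I_M\otimes\Sigma)$, then $\|\Psi\|\le c\lambda\sqrt n$.*

*(ii) If $\Psi(\Sigma\zeta)=\Sigma\Psi(\zeta)$ and all rows have norm at most $a$, then $\|\Psi\|\le2a+c\lambda\sqrt n$.*

*Proof.* Extend $\Psi$ by Kirszbraun's theorem. Project its values onto the convex set of matrices with zero diagonal part in case (i), or with rows of norm at most $a$ in case (ii). Then average over the sign group to restore the symmetry. The result is a $\lambda$-Lipschitz extension satisfying the same hypotheses everywhere.

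In case (i), symmetry gives $\mathbb E\Psi=0$. Apply Gaussian concentration to $x^{\mathsf T}\Psi y$ on a product of $\frac14$-nets of the unit spheres, which has at most $9^{K+KM}$ points.

In case (ii), symmetry makes $\mathbb E\Psi\Psi^{\mathsf T}$ diagonal. Hence $\mathbb E\|\Psi^{\mathsf T}x\|\le a$ for unit $x$. Apply Gaussian concentration on a $\frac12$-net with at most $5^K$ points. ∎

### 3) The initial event

Condition (7) says that $T\ge cn/r^4$ with $c$ sufficiently large. Let $G_*^{(m)}\in\mathbb R^{K\times T}$ have as its $k$-th row the $m$-th block of $P_ks_k$. Let $\mathcal E_0$ be the symmetric event that, for all $k$ and $m$,
$$\|S^{(m)}\|\le3\sqrt{\kappa T},\qquad\|G_*^{(m)}\|\le3\kappa^{3/2}\sqrt T,\qquad\|\Delta_k\|\le r,\qquad\|\Delta_ku_k\|\le r/4.$$
Each of these $2M+2K$ inequalities fails with probability at most $e^{-n}$, as we now verify.

A $K\times T$ Gaussian matrix with independent centered rows of covariance at most $v^2I$ has expected norm at most $v(\sqrt K+\sqrt T)$. Gaussian concentration then gives the first two bounds.

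For the other two, let $x$ be a unit vector. The covariance of $\bar S^{\mathsf T}x$ is at most $\kappa\operatorname{diag}_m(\|x^{(m)}\|^2)\otimes I_T$, so it has norm at most $\kappa$ and trace at most $\kappa T$. The covariance of $\bar S^{\mathsf T}u_k=s_k$ has norm at most $\kappa$. If $x'$ is a unit vector or $u_k$, it follows that $x^{\mathsf T}\Omega_kx'=\zeta^{\mathsf T}\Gamma\zeta$ with
$$\|\Gamma\|\le\kappa^2/T,\qquad\|\Gamma\|_F\le\kappa^2/\sqrt T.$$
The quadratic-form inequality and a net argument bound both $\|\Delta_k\|$ and $\|\Delta_ku_k\|$ by $c\kappa^2\sqrt{n/T}\le r/4$.

### 4) Induction over the iterates

Let $G_j\in\mathbb R^{K\times MT}$ have rows $(P_k\bar S^{\mathsf T}\varepsilon_k)^{\mathsf T}$, computed from $E=E_j$. Under a sign change, $E_j$ transforms as in Lemma 2(i) and $G_j$ as in Lemma 2(ii).

Put $\lambda=1/(r\sqrt T)$. We construct symmetric sets $\mathcal E_0\supset\mathcal E_1\supset\cdots$, losing probability at most $2e^{-n}$ at each step, such that on $\mathcal E_j$
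$$E_j\text{ is }\lambda\text{-Lipschitz in }\zeta,\qquad\|E_j\|\le r/2,\qquad\|G_j\|\le\kappa^{3/2}\sqrt T.\tag{16}$$
This is trivial for $j=0$. Assume it for $j$.

*The Lipschitz constant of $E_{j+1}$.* Take $\zeta,\zeta'\in\mathcal E_j$, and hold $E=E_j(\zeta)$ fixed. The $k$-th row of the resulting change in $\mathcal N(E)$ is the transpose of
$$\tfrac1T(\bar S-\bar S')P_k\bar S^{\mathsf T}b_k+\tfrac1T\bar S'P_k(\bar S-\bar S')^{\mathsf T}b_k.$$
The first terms form the matrix with blocks $\frac1T(G_*^{(m)}+G_j^{(m)})(S^{(m)}-S'^{(m)})^{\mathsf T}$. Its Frobenius norm is at most $4\kappa^{3/2}T^{-1/2}\|\bar S-\bar S'\|_F$. The second terms obey the same bound, because $\|\bar S'P_k\|\le3\kappa^{3/2}\sqrt T$ and $\|\bar B\|\le1+r$.

Now use $\|\bar S-\bar S'\|_F\le\sqrt\kappa\|\zeta-\zeta'\|$, and the contraction property for the change in $E_j$. The Lipschitz constant of $E_{j+1}$ is at most
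$$\frac{8\kappa^2}{\delta\sqrt T}+\frac\lambda2=\lambda.$$

*The norm of $E_{j+1}$.* Lemma 2(i) bounds its off-diagonal part by $c\lambda\sqrt n\le r/4$, outside probability $e^{-n}$. For the diagonal part, note that $|\psi(E^{(m)})_{kk}|$ is at most $2r$ times the norm of the $k$-th row of $E^{(m)}$. The diagonal entries in row $k$ of $\mathcal N(E_j)$ therefore have Euclidean norm at most
$$r/4+r^2+2r^2\le r/2.$$
Applying $(\Phi_{kk}+I)^{-1}$ reduces this to $r/4$. The rows of the diagonal part have disjoint supports, so its spectral norm is also at most $r/4$. Hence $\|E_{j+1}\|\le r/2$.

*The norm of $G_{j+1}$.* On the symmetric set just obtained, the rows of $G_{j+1}$ have norm at most $3r\kappa^{3/2}\sqrt T\le\frac14\kappa^{3/2}\sqrt T$. Its Lipschitz constant is at most
$$\kappa\big(3\sqrt{\kappa T}\,\lambda+r\sqrt\kappa\big)\le4\kappa^{3/2}/r.$$
Lemma 2(ii) gives the last bound in (16), outside probability $e^{-n}$. This completes the induction.

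Finally, $\mathcal E_K$ has probability at least $1-(2M+4K)e^{-n}\ge1-e^{-s}$. On this set $\|E_K\|\le r/2$ and $\|E_1\|_F\le\sqrt K\,r/2$. By contraction, the later steps have total length at most $2^{-K}\sqrt K\,r\le r/2$. Thus all iterates remain in $\{\|E\|\le r\}$ and converge to the required root. ∎

## Appendix C: Proof of Theorem 3

An invertible linear transformation of each dataset induces a linear change of the indeterminates $V_i$ and $\xi_i$. This change preserves admissibility and transforms $H^{(m)}$ and $H_a^{(m)}$ by the same congruence. It shifts (8) and (11) by the same constant.

Given a stationary point of (8), we may therefore transform and rescale the data so that at this point $B^{(m)}=I$ and $D^{(m)}=I$ in (12). We call this *standard position*. There $f=KM$, and stationarity in $B^{(m)}_{\ell j}$ reads
$$\operatorname{Tr}(W_\ell DR_{j\ell}W_\ell^{\mathsf T})=0\qquad(j\ne\ell)\tag{17}$$
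for every diagonal $D$ that is constant on the columns of each dataset.

In Parts 1–3 we assume that $R$ is in standard position and close to the correspondingly rescaled $R^0$. Part 4 justifies this. Constants now depend on $R^0$, but not on $R$ or $\Lambda$.

Let $\Lambda$ be feasible in (11). Put $\|h\|_\Lambda^2=\Lambda(h^2)$, summed over entries for matrices. This is a seminorm, and $|\Lambda(hh')|\le\|h\|_\Lambda\|h'\|_\Lambda$. Define
$$\epsilon_\ell^2=\Lambda\Big(\operatorname{Tr}(V_\ell R_{\ell\ell}V_\ell^{\mathsf T})-\sum_mH^{(m)}_{\ell\ell}\Big).$$
We shall prove that this quantity is nonnegative, and that
$$\big|\Lambda\big(\operatorname{Tr}(V_jR_{j\ell}V_\ell^{\mathsf T})\big)\big|\le c\,\|R_{j\ell}\|\,\epsilon_j\epsilon_\ell\qquad(j\ne\ell).\tag{18}$$
The relaxation is exact because this bound is of second order in the $\epsilon$'s. We write $h\approx_\ell h'$ for $\|h-h'\|_\Lambda\le c\epsilon_\ell$.

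### 1) Model I

Let $w_\nu$ be the leading tap of $W_\ell^{[\nu]}$, so that $\prod_\nu w_\nu=1$. Stationarity in $W_\ell$ gives $W_\ell^{[\nu]}R_{\ell\ell}^{[\nu]}=[1/w_\nu,0,\dots,0]$. Let $y_\nu$ be the leading entry of $V_\ell^{[\nu]}$ divided by $w_\nu$, and put
$$\Gamma=V_\ell-[y_1W_\ell^{[1]}\cdots y_NW_\ell^{[N]}].$$
The leading entries of $\Gamma$ vanish, so
$$\epsilon_\ell^2=\frac1N\sum_\nu\|y_\nu-\xi_\ell\|_\Lambda^2+\Lambda(\Gamma R_{\ell\ell}\Gamma^{\mathsf T})+2\Big[\frac1N\sum_\nu\Lambda(\xi_\ell y_\nu)-\Lambda(\xi_\ell^2)\Big].$$
The $(\ell,\ell)$ entries of the tree constraints give $\Lambda(\xi_\ell y_\nu)\ge0$ and $\Lambda(\xi_\ell^2)^N\le\prod_\nu\Lambda(\xi_\ell y_\nu)$. By the arithmetic-geometric mean inequality, the bracket is nonnegative. Hence $\epsilon_\ell^2\ge0$ and
$$\tilde V_\ell\approx_\ell\xi_\ell\tilde W_\ell,\qquad\tilde W_\ell=[1\ \ W_\ell].\tag{19}$$

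For $j\ne\ell$, the symmetric matrix $Q=\Lambda(\tilde V_j^{\mathsf T}\tilde V_\ell)$ therefore has the form
$$Q=\tilde W_j^{\mathsf T}x^{\mathsf T}+x'\tilde W_\ell+O(\epsilon_j\epsilon_\ell)$$
for some vectors $x,x'$. The signatures are distinct, so $\tilde W_j$ and $\tilde W_\ell$ are linearly independent. Make them the first two vectors of a basis with bounded condition number.

In this basis, every entry of $Q$ outside the first row and second column is $O(\epsilon_j\epsilon_\ell)$. By symmetry, so is every entry other than $(1,1)$ and $(2,2)$. Thus
$$Q=\alpha\tilde W_j^{\mathsf T}\tilde W_j+\beta\tilde W_\ell^{\mathsf T}\tilde W_\ell+O(\epsilon_j\epsilon_\ell).$$
By (17), $W_jR_{j\ell}W_j^{\mathsf T}=W_\ell R_{j\ell}W_\ell^{\mathsf T}=0$. This proves (18).

### 2) Model II

Let $L_\ell=W_\ell[0]$, with associated matrices $U_\ell$ and $O_\ell$. In standard position $(L_\ell)_{mm}(U_\ell)_{mm}=1$, and stationarity gives $W_\ell R_{\ell\ell}=[L_\ell^{-\mathsf T}\ 0\cdots0]$. Put
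$$Y=V_\ell[0]L_\ell^{-1},\qquad Y'=\Theta V_\ell[0]U_\ell^{-1}=\Theta YO_\ell^{\mathsf T},\qquad\Gamma=V_\ell-YW_\ell.$$
The lag-zero block of $\Gamma$ vanishes, so
$$\operatorname{Tr}(V_\ell R_{\ell\ell}V_\ell^{\mathsf T})=\|Y\|_F^2+\operatorname{Tr}(\Gamma R_{\ell\ell}\Gamma^{\mathsf T}).$$
The matrix $Y$ is lower triangular. Modulo (9), $Y'$ is upper triangular, $\|Y'\|_F^2=\|Y\|_F^2$, and $\operatorname{Tr}(Y^{\mathsf T}Y')=\sum_mH_{\ell\ell}^{(m)}$. Therefore
$$\epsilon_\ell^2=\tfrac12\|Y-Y'\|_\Lambda^2+\Lambda\big(\operatorname{Tr}(\Gamma R_{\ell\ell}\Gamma^{\mathsf T})\big)\ge0.$$
Let $\Xi=\operatorname{diag}(y_1,\dots,y_M)$ be the diagonal part of $Y$. Triangularity gives
$$Y\approx_\ell\Xi\approx_\ell Y',\qquad V_\ell\approx_\ell\Xi W_\ell.\tag{20}$$

If $h$ has degree at most one in $\Theta$, then $\sum_m\|\Theta_{mn}h\|_\Lambda^2=\|h\|_\Lambda^2$ by (9). We may thus multiply any approximate identity of degree at most one by an entry of $\Theta$.

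From $\Theta Y=Y'O_\ell$ we get $\Theta\Xi\approx_\ell\Xi O_\ell$. Multiplying by $\Theta^{\mathsf T}$ on the left and $O_\ell^{\mathsf T}$ on the right, and transposing, gives $\Xi\Theta\approx_\ell O_\ell\Xi$. Entrywise,
$$\Theta_{mn}y_n\approx_\ell(O_\ell)_{mn}y_m,\qquad\Theta_{mn}y_m\approx_\ell(O_\ell)_{mn}y_n.\tag{21}$$
Fix an index $a$ and put $\phi_\ell=\Theta_{aa}-(O_\ell)_{aa}$. Then $\phi_\ell y_a\approx_\ell0$ by (21). For every $n$,
$$(O_\ell)_{an}\,\phi_\ell y_n\approx_\ell\Theta_{an}\phi_\ell y_a\approx_\ell0.$$
Since $O_\ell$ has no zero entry, (20) yields
$$\phi_\ell V_\ell\approx_\ell0.\tag{22}$$

Now let $j\neq\ell$, and choose $a$ at which the two limiting signatures differ. Then $\phi_j-\phi_\ell$ is a constant bounded away from zero. By symmetry between $j$ and $\ell$, it suffices to prove (18) with $V_j$ replaced by $\phi_jV_j$.

Put $Q=\Lambda(\phi_j\Xi V_j)$, where $\Xi$ still refers to $\ell$. By (20) and (22),
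$$\Lambda\big(\operatorname{Tr}(\phi_jV_jR_{j\ell}V_\ell^{\mathsf T})\big)=\operatorname{Tr}(QR_{j\ell}W_\ell^{\mathsf T})+O(\|R_{j\ell}\|\epsilon_j\epsilon_\ell).\tag{23}$$
Multiplying a relation (10) by $\phi_j\Theta_{mn}$ gives
$$\Lambda\Big(\phi_j(V_j[\tau])_{mn}\cdot\Theta_{mn}(V_\ell[0])_{nn}\Big)=\Lambda\Big(\phi_j(V_j[0])_{nn}\cdot\Theta_{mn}(V_\ell[\tau])_{mn}\Big).$$
On each side, the first factor has seminorm $O(\epsilon_j)$. Apply (20) and (21) to the second factors, and divide by $(O_\ell)_{mn}$. The result is
$$(L_\ell)_{nn}\,(Q[\tau])_{mn}=(W_\ell[\tau])_{mn}\,(Q[0])_{nn}+O(\epsilon_j\epsilon_\ell).$$
Hence $Q=W_\ell D+O(\epsilon_j\epsilon_\ell)$, where $D$ equals $(Q[0])_{nn}/(L_\ell)_{nn}$ on the columns of dataset $n$. Substituting in (23) and using (17) proves (18).

### 3) Optimality and recovery

For $R$ close enough to its block diagonal limit, (18) bounds the sum of all cross terms in absolute value by $\frac12\sum_\ell\epsilon_\ell^2$. The objective of (11) is then at least
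$$KM+\sum_m\Big[\operatorname{Tr}\Lambda(H^{(m)})-\log\det\Lambda(H^{(m)})-K\Big]+\tfrac12\sum_\ell\epsilon_\ell^2\ \ge\ KM.$$
The stationary point attains $KM$, which proves the first claim.

Every optimal $\Lambda$ has $\Lambda(H^{(m)})=I$ and $\epsilon_\ell=0$ for all $m$ and $\ell$. By (19) or (22),
$$\Lambda(H_a^{(m)})=\operatorname{diag}_\ell\big(\sigma_a(W_\ell)\big).$$
The signatures are distinct, so the third claim follows on returning to the original coordinates. Every global minimizer of (8) gives an optimal $\Lambda$ satisfying (12). The third claim therefore implies the second.

### 4) Existence of the stationary point

Take $A^{(m)}=I$. The function $h_R(B)=\min_Wf(B,W)$ is invariant under row scaling. It is smooth for $R\succ0$ and invertible $B$, because the minimizing filters come from nonsingular least-squares problems.

For $R=R^0$, the point $B=I$ is stationary, and Parts 1–3 apply with $R_{j\ell}=0$ for $j\ne\ell$. Thus $I$ is the unique minimizer of $h_{R^0}$ in a small closed ball of matrices with unit diagonals.

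As $R^S\to R^0$, the minimizers of $h_{R^S}$ over this ball tend to $I$. They are eventually interior and, by scale invariance, stationary. Bringing such a point to standard position gives a matrix $R$ that tends to the rescaled $R^0$, as assumed above. This also proves the final assertion of the theorem. ∎

## References

[1] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Process.*, 1997.

[2] S. Dégerine and A. Zaïdi, "Separation of an instantaneous mixture of Gaussian autoregressive sources by the exact maximum likelihood approach," *IEEE Trans. Signal Process.*, 2004.

[3] D. T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, 2001.

[4] D. T. Pham, "Joint approximate diagonalization of positive definite Hermitian matrices," *SIAM J. Matrix Anal. Appl.*, 2001.

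[5] M. Anderson, T. Adalı and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: algorithms and performance analysis," *IEEE Trans. Signal Process.*, 2012.

[6] A. Weiss, A. Yeredor, S. A. Cheema and M. Haardt, "The extended 'sequentially drilled' joint congruence transformation and its application in Gaussian independent vector analysis," arXiv:2008.13199.

[7] A. Weiss, S. A. Cheema, M. Haardt and A. Yeredor, "Performance analysis of the Gaussian quasi-maximum likelihood approach for independent vector analysis," arXiv:2008.13189.

[8] S. Dégerine and A. Zaïdi, "Determinant maximization of a nonsymmetric matrix with quadratic constraints," *SIAM J. Optim.*, 2006.

[9] R. Scheibler, "Independent vector analysis via log-quadratically penalized quadratic minimization," arXiv:2008.10048.

[10] C. Cosserat, B. Gabrielson, E. Chouzenoux, J.-C. Pesquet and T. Adalı, "An effective iterative solution for independent vector analysis with convergence guarantees," arXiv:2411.12314.

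[11] A. Weiss, A. Yeredor, S. A. Cheema and M. Haardt, "A maximum likelihood 'identification-correction' scheme of sub-optimal 'SeDJoCo' solutions for semi-blind source separation," *Proc. ICASSP*, 2017.

[12] K. Gilman, S. Burer and L. Balzano, "A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold," arXiv:2205.13653.

[13] J. Rupnik et al., "A comparison of relaxations of multiset canonical correlation analysis and applications," arXiv:1302.0974.

[14] J.-H. Won, H. Zhou and K. Lange, "Orthogonal trace-sum maximization: applications, local algorithms, and global optimality," arXiv:1811.03521.

[15] D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

[16] A. Nikolov, "Randomized rounding for the largest simplex problem," arXiv:1412.0036.

[17] A. Nikolov and M. Singh, "Maximizing determinants under partition constraints," *Proc. STOC*, 2016.

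[18] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, 2001.

[19] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228.

[20] L. Vandenberghe, S. Boyd and S.-P. Wu, "Determinant maximization with linear matrix inequality constraints," *SIAM J. Matrix Anal. Appl.*, 1998.

[21] M. Anderson, G.-S. Fu, R. Phlypo and T. Adalı, "Independent vector analysis: identification conditions and performance bounds," arXiv:1303.7474.

[22] M. Fiedler, "Über eine Ungleichung für positiv definite Matrizen," *Math. Nachr.*, 1961.

[23] A. W. Marshall and I. Olkin, "Scaling of matrices to achieve specified row and column sums," *Numer. Math.*, 1968.

[24] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
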